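# SHARP ASYMPTOTIC COST OF INEXACT UZAWA-TYPE METHODS WITH PRESCRIBED INNER TOLERANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preconditioned Uzawa step for a symmetric saddle point system contains two solves, one with the leading block and one with the Schur complement preconditioner. We assign both to arbitrary inner iterations, known only to meet relative tolerances in their energy norms. A short recurrence, built from spectral bounds with ratio $\kappa$, converges for every pair of tolerances below one and asymptotically needs $O(\sqrt\kappa)$ steps per digit. Its leading constant as $\kappa\to\infty$ is explicit, and no deterministic matrix-free method that alternates the same solves improves it in the worst case. When the cost of a solve is proportional to the number of digits requested, we also find the least worst-case total work, to leading order, over all such methods and all sequences of solves and tolerances prescribed in advance. Constant tolerances attain it. For equally expensive solvers, both tolerances are $0.113\ldots$. The lower bound rests on an isoperimetric inequality for pairs of paths in hyperbolic space.

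**Key words.** saddle point, Uzawa, inner/outer iteration, optimal tolerance, lower bound

**AMS subject classifications.** 65F10, 65F08, 65Y20

## 1. Introduction.

We study the system

$$\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\tag{1}$$

with $A=A^T>0$ and $C=C^T\ge0$. Let $S=BA^{-1}B^T+C$. We assume that a symmetric preconditioner $Q>0$ and numbers $0<\lambda_1<\lambda_2$ are given with

$$\lambda_1Q\le S\le\lambda_2Q,\qquad \kappa=\lambda_2/\lambda_1.\tag{2}$$

Errors are measured in the norm $\|(u,p)\|^2=\|u\|_A^2+\|p\|_S^2$.

The preconditioned Uzawa algorithm alternates solves with $A$ and $Q$ and has convergence factor $(\kappa-1)/(\kappa+1)$. Elman and Golub [6] proved that this factor nearly survives when an arbitrary, sufficiently accurate inner iteration replaces the solve with $A$. They pointed out that the faster conjugate gradient method depends on accurate solves, and they judged performance by the total number of inner iterations. This raises the question treated here: how little inner work can any outer method use, and with which tolerances?

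A *call* to the solver for $A$ with tolerance $\delta\in(0,1)$ receives $r$ and returns some $\Psi_A(r)$ with

$$\|\Psi_A(r)-A^{-1}r\|_A\le\delta\|A^{-1}r\|_A.\tag{3}$$

This is the hypothesis of Bramble, Pasciak, and Vassilev [4]. Calls $\Psi_Q$ with tolerance $\varepsilon$ are defined in the same way. The solvers may be nonlinear and may change between calls.

A *method* is any deterministic procedure that receives $f,g,\lambda_1,\lambda_2$ and accesses the matrices only through calls and through products with $A,B,B^T,C,Q$. Products are free, but their number must have a bound independent of the system and its order. The *schedule*, meaning the order of the calls and their tolerances, is fixed in advance. It may depend on $\kappa$ and on the target accuracy $\eta$. A method has accuracy $\eta$ if its relative error is at most $\eta$ for all systems satisfying (2) and all solvers meeting the tolerances.

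Put $R(t)=(1+t)/(1-t)$ and $\sigma(t)=2\sqrt t/(1-t)$, so that $R^2=1+\sigma^2$. Our results are asymptotic, first as $\eta\to0$ and then as $\kappa\to\infty$.

Suppose first that each step consists of one call $\Psi_A$ and then one call $\Psi_Q$, with fixed tolerances $\delta,\varepsilon$. We show that the least possible number of steps is asymptotic to $\frac12F\sqrt\kappa\log(1/\eta)$, where

$$F=F(\delta,\varepsilon)=\begin{cases}R(\delta)R(\varepsilon),&\sigma(\delta)\sigma(\varepsilon)\le1,\\ \sigma(\delta)+\sigma(\varepsilon),&\sigma(\delta)\sigma(\varepsilon)\ge1.\end{cases}\tag{4}$$

Thus the penalties for the two inexact solves multiply when the tolerances are tight and add when they are loose.

Our main result allows every prescribed schedule. A linearly convergent inner iteration has cost proportional to the logarithm of the error reduction, apart from rounding to whole iterations. For constants $c_A,c_Q>0$ we therefore define the *work* as

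$$\sum_{\text{calls to }\Psi_A}c_A\log\frac1{\delta_j}+\sum_{\text{calls to }\Psi_Q}c_Q\log\frac1{\varepsilon_j}.\tag{5}$$

We show that the least possible work is asymptotic to $\gamma\sqrt\kappa\log(1/\eta)$, where

$$\gamma=\min_{0<\delta,\varepsilon<1}\ \frac12R(\delta)R(\varepsilon)\Big(c_A\log\frac1\delta+c_Q\log\frac1\varepsilon\Big).\tag{6}$$

The stationary recurrence (8) below attains this value. The lower bounds already hold for $C=0$.

Earlier analyses with nonlinear solvers give sufficient conditions for particular algorithms. The result of [4] needs a small enough $\delta$. Hu and Zou [12] weakened the requirement and added steepest descent and conjugate gradient variants, and Ito, Xiang, and Zou [13] consider nonlinear solvers for both blocks. The order $\sqrt\kappa$ is known for fixed linear symmetric preconditioners [3], and order-optimal methods are known for gradient oracles [17]. As $\delta,\varepsilon\to0$ with $C=0$, recurrence (8) becomes the optimal generalized SOR method of Bai, Parlett, and Wang [2]. For a single inexact operator, see Golub and Overton [8], Golub and Ye [9], Güttel and Nyman [10], and the lower bounds of Vasin and Gasnikov [18].

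The closest predecessor of our main result is due to Giladi, Golub, and Keller [7]. They found that a constant tolerance is best among slowly varying ones for the Chebyshev iteration with one inner solver. Here there are two solvers, and both the outer method and the prescribed schedule are arbitrary.

Section 2 gives the algorithm, with a small-gain analysis of the kind used in [14]. Section 3 builds difficult systems for any schedule, using the resisting oracle technique of Nemirovsky [16]. Their difficulty is governed by an area, which is estimated in §4. Section 5 combines the bounds and identifies the optimal tolerances.

## 2. An Uzawa algorithm with two inexact solves.

Fix $\delta,\varepsilon\in(0,1)$ and a parameter $\theta\in(0,1]$, and let $L(t)=1+\theta\sigma(t)^2$. Define $\rho\in(\delta,1)$, $a$, and $b$ by

$$L(\rho)=\kappa L(\delta/\rho)L(\varepsilon),\qquad a=\delta/\rho,\qquad b=\varepsilon.\tag{7}$$

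The left side increases to infinity with $\rho$, and the right side decreases from infinity, so $\rho$ exists and is unique.

We first display the case $\theta=1$, which suffices for minimizing work. Set $\beta=\varepsilon\rho$, $\omega=(1-\rho^2)R(\delta)$, and $\alpha=1/(R(\delta)\sqrt{\lambda_1\lambda_2})$. Let $u_k,p_k,q_k,v_k,w_k$ vanish for $k\le0$, and let $d_0=-g$.

$$\begin{aligned}
&\textbf{for }k=1,2,\dots\textbf{ do}\\
&\quad\tilde u=u_{k-1}+\rho^2(u_{k-2}-u_{k-3})-\delta v_{k-1}\\
&\quad r=\omega[(1-\delta)f-B^T(p_{k-1}-\delta p_{k-2})]-A[\tilde u+(\delta-\rho^2)u_{k-1}-\delta\rho^2u_{k-2}]\\
&\quad v_k=\Psi_A(r)/(1-\delta^2),\qquad u_k=\tilde u+v_k\\
&\quad q_k=\omega(p_{k-1}-\delta p_{k-2})-(\delta-\rho^2)q_{k-1}+\delta\rho^2q_{k-2}\\
&\quad d_k=Bu_k-Cq_k-g\\
&\quad\tilde p=p_{k-1}+\rho^2(p_{k-2}-p_{k-3})-\beta w_{k-1}\\
&\quad r'=\alpha(d_k-\beta d_{k-1})-Q[\tilde p-(1-\beta)p_{k-1}-\beta p_{k-2}]\\
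&\quad w_k=\Psi_Q(r')/(1-\varepsilon^2),\qquad p_k=\tilde p+w_k\\
&\textbf{enddo}
\end{aligned}\tag{8}$$

For general $\theta$ we use polynomial notation. If $\theta<1$, let $D(\zeta)=(1-\zeta)((1-\zeta)^2+4\theta\zeta)$ and $H(\zeta)=1+\zeta$. If $\theta=1$, let $D=1-\zeta^2$ and $H=1$. In both cases

$$K(\zeta):=\frac{D(\zeta)}{\zeta H(\zeta)}=\frac{1-\zeta}{1+\zeta}\,(\zeta+\zeta^{-1}-2+4\theta).\tag{9}$$

This function is positive on $(0,1)$ and purely imaginary on the unit circle. Its zeros are $1$ and the points $\zeta_0$ of the circle with $|1-\zeta_0|^2=4\theta$. For $0<t<1$, write $[t]=(1-t\zeta)(1-t/\zeta)$ and define

$$G_t=\frac{D-K(t)\zeta H}{1-\zeta/t},\qquad N_t=\frac{G_t}{(1-t\zeta)H}=\frac{t\,(K(t)-K(\zeta))}{[t]},\qquad h=[\rho]N_aN_b.\tag{10}$$

Here $G_t$ is a polynomial with $G_t(0)=1$.

LEMMA 2.1. *The polynomial $G_t$ has no zero in the closed unit disc. In the open disc, $h$ takes no value in $[h(1),\kappa h(1)]$.*

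*Proof.* If $\theta=1$, then $G_t=1+t\zeta$. Otherwise $G_t$ is a real quadratic, positive at $\pm1$, whose zeros have product $1/t>1$. Nonreal zeros therefore lie outside the disc. Real zeros lie in $(-1,1)$ in even number, and both cannot lie there. This proves the first claim.

On the circle $[t]=(1-t)^2+t|1-\zeta|^2>0$. By (10), $h$ is real there only where $K=0$. Its values at these points are $h(1)>0$ and, by (7), $h(\zeta_0)=\kappa h(1)$.

In the open disc, the solutions of $h=\Lambda$ are the zeros of
$$\chi_\Lambda=(1-\rho\zeta)(\rho-\zeta)G_aG_b+\Lambda\zeta(1-a\zeta)(1-b\zeta)H^2.$$
This polynomial does not vanish where $H=0$. Hence, for $0\le\Lambda<\kappa h(1)$, its only possible zero on the circle is $\zeta=1$, which occurs at $\Lambda=h(1)$.

At $\Lambda=0$ there is exactly one zero in the disc. Since $h'(1)/h(1)=2\theta(1/K(a)+1/K(b))>0$, the zero at $1$ is simple and moves outward as $\Lambda$ increases through $h(1)$. So no zero remains in the disc for $h(1)<\Lambda<\kappa h(1)$. The endpoints follow by continuity of zeros. □

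Define the positive parameters

$$\omega=(1-\rho^2)N_a(\rho),\qquad\alpha=h(1)/(\omega\lambda_1).\tag{11}$$

Let $z$ be the backward shift, $zu_k=u_{k-1}$, and put $\zeta=\rho z$. Regard $f$ and $g$ as constant sequences. With the same initial values as before, the general algorithm is

$$\begin{aligned}
(1-\rho\zeta)G_a\,Au_k&=\omega z(1-a\zeta)H\,(f-B^Tp_k)+e_k,\\
(1-\rho\zeta)G_a\,q_k&=\omega z(1-a\zeta)H\,p_k,\\
(1-z)G_b\,Qp_k&=\alpha(1-b\zeta)H\,(Bu_k-Cq_k-g)+e_k',
\end{aligned}\tag{12}$$

$$(1-a\zeta)v_k=(1-z)D\,u_k,\qquad(1-b\zeta)w_k=(1-z)D\,p_k.\tag{13}$$

It is executed as follows. Equation (13) says $u_k=\tilde u+v_k$ with $\tilde u$ known. The first line of (12) then reads $Av_k=r+e_k$ with $r$ known. We take $v_k=\Psi_A(r)/(1-\delta^2)$, which defines $e_k$. Next we compute $q_k$, and then obtain $w_k$ in the same way from $\Psi_Q$. For $\theta=1$ this is (8).

Squaring and expanding (3), and its analogue for $Q$, gives

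$$\|e_k\|_{A^{-1}}\le\delta\|v_k\|_A,\qquad\|e_k'\|_{Q^{-1}}\le\varepsilon\|w_k\|_Q.\tag{14}$$

By the choice of $\omega$, the constant sequences $u_k=u$ and $p_k=q_k=p$ satisfy (12)–(13) with $v,w,e,e'$ equal to zero. Introduce
$$x_k=\begin{pmatrix}A^{1/2}(u_k-u)\\-C^{1/2}(q_k-p)\end{pmatrix},\qquad y_k=Q^{1/2}(p_k-p),\qquad\hat B=Q^{-1/2}\big(BA^{-1/2},\ C^{1/2}\big).$$
The spectrum of $\hat B\hat B^T$ lies in $[\lambda_1,\lambda_2]$.

We replace $e_k,e_k',w_k$ by $(A^{-1/2}e_k,0)$, $Q^{-1/2}e_k'$, $Q^{1/2}w_k$. We redefine $v_k$ by (13) with $x_k$ in place of $u_k$, so that its first component is $A^{1/2}$ times the old $v_k$. Then (14) holds in the Euclidean norm $|\cdot|$. Apart from terms due to the initial values, the generating functions satisfy

$$\begin{aligned}
e&=(1-a\zeta)H\tilde e,&\tilde e&=(1-\rho\zeta)N_ax+\omega z\hat B^Ty,&v&=\frac{(1-z)D}{1-a\zeta}\,x,\\
e'&=(1-b\zeta)H\tilde e',&\tilde e'&=(1-z)N_by-\alpha\hat Bx,&w&=\frac{(1-z)D}{1-b\zeta}\,y,
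\end{aligned}\tag{15}$$

where $z$ and $\zeta=\rho z$ are now complex numbers. Define $|(e,e')|_*^2=(\alpha/a)|e|^2+(\omega/b)|e'|^2$.

LEMMA 2.2. *If $|\zeta|=1$ and $\zeta\ne-1$, then any complex vectors satisfying (15) obey*

$$|(\delta v,\varepsilon w)|_*\le|(e,e')|_*.\tag{16}$$

*Proof.* Put $x'=K(1-\rho\zeta)x$ and $y'=K(1-z)y$. On the circle, $\bar K=-K$, $\operatorname{Re}(\bar KN_t)=-t|K|^2/[t]$, and $\overline{(1-\rho\zeta)}\,z=z-1$. Hence
$$\operatorname{Re}x'^*\tilde e=-\frac{a|x'|^2}{[a]}+\omega\operatorname{Re}y'^*\hat Bx,\qquad\operatorname{Re}y'^*\tilde e'=-\frac{b|y'|^2}{[b]}-\alpha\operatorname{Re}y'^*\hat Bx.$$
Adding these with weights $\alpha$ and $\omega$ removes $\hat B$. The Cauchy–Schwarz inequality then gives
$$\frac{\alpha a|x'|^2}{[a]}+\frac{\omega b|y'|^2}{[b]}\le\frac\alpha a[a]|\tilde e|^2+\frac\omega b[b]|\tilde e'|^2.$$
Multiply by $|H|^2$. Since $[t]=|1-t\zeta|^2$, $|HK|=|D|$, and $|1-\rho\zeta|=\rho|1-z|$, the result is (16). □

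THEOREM 2.3. *Assume (2), and let the solvers meet tolerances $\delta,\varepsilon\in(0,1)$. For every $\hat\rho>\rho$, the iterates of (12)–(13) satisfy*
$$\|(u_k-u,p_k-p)\|\le c\,\hat\rho^{\,k}\|(u,p)\|,$$
*where $c$ depends only on $\lambda_1,\lambda_2,\delta,\varepsilon,\theta,\hat\rho$.*

*Proof.* Consider the map $(x,y)\mapsto(\tilde e,\tilde e')$ for $|\zeta|<1$. Its leading block is a nonzero multiple of $I$. Its Schur complement is
$$\frac{z}{(1-\rho\zeta)N_a}\big(\alpha\omega\hat B\hat B^T-h(\zeta)I\big),$$
with value $I$ at $\zeta=0$. By Lemma 2.1 and (11), this normal matrix is invertible. Thus $(e,e')\mapsto(x,y)$ is analytic in the disc. On compact subsets it is bounded uniformly over all systems satisfying (2).

The map $T(\zeta):(e,e')\mapsto(\delta v,\varepsilon w)$ is rational and analytic in the disc. By Lemma 2.2, it has norm at most one in $|\cdot|_*$ at all but finitely many points of the circle. It therefore has no pole there. It vanishes at $\zeta=\rho$ because of the factor $1-z$. The Schwarz lemma gives $\|T(\zeta)\|\le|\zeta-\rho|/|1-\rho\zeta|$, which is at most some $\vartheta<1$ on $|z|=1/\hat\rho$.

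Fix $m$, replace $(e_k,e_k')$ by zero for $k>m$, and continue the linear recurrences. Nothing changes up to index $m$. Give sequences the norm $(\sum_{k\ge1}\hat\rho^{-2k}|\cdot|_*^2)^{1/2}$. The initial values add to (15) only polynomials, possibly divided by $1-a\zeta$ or $1-b\zeta$, whose coefficients are $O(\|(u,p)\|)$. By (14) and Parseval's identity,
$$\|(e,e')\|\le\|(\delta v,\varepsilon w)\|\le\vartheta\|(e,e')\|+c\|(u,p)\|.$$
So $\|(e,e')\|=O(\|(u,p)\|)$, uniformly in $m$. A second use of Parseval's identity gives the same bound for $\|(x,y)\|$, and the theorem follows. □

COROLLARY 2.4. *Fix $\delta,\varepsilon$, and take $\theta=\min\{1,1/(\sigma(\delta)\sigma(\varepsilon))\}$. As $\kappa\to\infty$,*
$$1/\log(1/\rho)=\tfrac12F\sqrt\kappa+O(1).$$
*For $\theta=1$, the same holds with $R(\delta)R(\varepsilon)$ in place of $F$.*

*Proof.* Let $t=\log(1/\rho)$. Then $L(\rho)=1+\theta/\sinh^2(t/2)\ge\kappa$, so $t=O(\kappa^{-1/2})$. Now (7) gives $4/t^2=\kappa L(\delta)L(\varepsilon)/\theta+O(\sqrt\kappa)$. Finally,

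$$\min_{0<\theta\le1}\frac{(1+\theta\sigma(\delta)^2)(1+\theta\sigma(\varepsilon)^2)}\theta=F^2,\tag{17}$$

and the minimum occurs at the stated $\theta$. □

*Remark 2.1.* Taking $B=0$, $f=0$, and $C=S$ gives the positive definite problem with an inexact preconditioner studied in [8], [9]. Then $\delta$ may be arbitrarily small. For every $\varepsilon<1$, (8) achieves factors arbitrarily close to the solution of $R(\rho)=\sqrt\kappa R(\varepsilon)$.

## 3. Model problem: A chain of tridiagonal blocks.

Fix a method. By adding unused products, we may assume that it makes exactly $N\ge1$ products before each call and after the last one. Number the products and calls $1,\dots,n-1$, and count the output as operation $n$.

Attach a pair $(\delta_j,\varepsilon_j)$ to operation $j$. If the operation is a call, the corresponding member is its tolerance. All other members are called *idle*. They are set to $1-\tau$, where $\tau>0$ will be chosen small.

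For a vector $\xi$, let $\xi^{(j)}$ retain the first $j$ entries and replace the rest by zero. Let $\mathcal K(\delta_1,\dots,\delta_{\ell-1})$ consist of the positive semidefinite tridiagonal matrices $M$ of order $\ell$ such that

$$\xi^TM\xi\ge(1-\delta_j^2)\,\xi^{(j)T}M\xi^{(j)}\qquad\text{for all }\xi\text{ and }1\le j<\ell.\tag{18}$$

This is a convex cone containing the nonnegative diagonal matrices.

Condition (18) provides solvers that do not enlarge supports. Suppose $M>0$ and $r=r^{(j)}$. Let $\xi=M^{-1}r$, and let $v$ be the $M$-orthogonal projection of $\xi$ onto the span of the first $j$ coordinate vectors. Then
$$\|\xi\|_M^2=r^T\xi^{(j)}=v^TM\xi^{(j)}\le\|v\|_M\|\xi\|_M(1-\delta_j^2)^{-1/2}.$$
Consequently,

$$\|v-\xi\|_M^2=\|\xi\|_M^2-\|v\|_M^2\le\delta_j^2\|\xi\|_M^2.\tag{19}$$

Now consider a *block* of $m$ consecutive operations, renumbered $1,\dots,m$. Put $\mathcal K_A=\mathcal K(\delta_1,\dots,\delta_{m-1})$ and $\mathcal K_Q=\mathcal K(\varepsilon_1,\dots,\varepsilon_m)$. Call vectors $U_1,\dots,U_m,P_0,\dots,P_m\in\mathbb R^{2m+1}$ *admissible* if

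$$\sum_{i,j}M_{ij}\langle U_i,U_j\rangle\le\sum_{i,j}M_{ij}\qquad\text{for all }M\in\mathcal K_A,\tag{20}$$

and the $P_j$ satisfy the same condition for $\mathcal K_Q$. Diagonal choices of $M$ show that admissible vectors lie in the closed unit ball. The *area* of the block is

$$\mathcal A=\sup_{\text{admissible}}\ \sum_{j=1}^m\langle U_j,P_{j-1}-P_j\rangle.\tag{21}$$

Let $\mathbf1$ denote a vector of ones, and define $B_0$ by $(B_0^Tp)_j=p_{j-1}-p_j$ for $1\le j\le m$.

LEMMA 3.1. *There are positive definite $A_0\in\mathcal K_A$ and $Q_0\in\mathcal K_Q$ with*
$$B_0A_0^{-1}B_0^T\le Q_0,\qquad\mathbf1^TA_0\mathbf1+\mathbf1^TQ_0\mathbf1\le2\mathcal A+1.$$

*Proof.* Minimize $\mathbf1^TA_0\mathbf1+\mathbf1^TQ_0\mathbf1$ over $\mathcal K_A\times\mathcal K_Q$, subject to
$$\mathcal H=\begin{pmatrix}A_0&-B_0^T\\-B_0&Q_0\end{pmatrix}\ge0.$$
The objective is nonnegative, and $A_0=3I$, $Q_0=3I$ gives $\mathcal H>0$. By Lagrange duality under Slater's condition [15, §8.6], the infimum equals
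$$\max_{Z\ge0}\ \inf_{\mathcal K_A\times\mathcal K_Q}\big(\mathbf1^TA_0\mathbf1+\mathbf1^TQ_0\mathbf1-\operatorname{tr}Z\mathcal H\big).$$
Write $Z$ as the Gram matrix of vectors $U_j,P_j$. If they are admissible, the inner infimum is twice the sum in (21). Otherwise it is $-\infty$. So the value is $2\mathcal A$. Take a nearly minimizing pair and add a small multiple of $I$ to each matrix. □

THEOREM 3.2. *Let $s=(\kappa-1)^{-1/2}$. Divide the operations of a method into consecutive blocks with areas $\mathcal A_i$, and suppose $2\mathcal A_i+1\le\mu_i<2/s$. If the method has accuracy $\eta$ on the systems with $C=0$, then*

$$2\eta^2\ge\prod_i\frac{2-s\mu_i}{2+s\mu_i}.\tag{22}$$

*Proof.* Rescaling $Q$ allows us to assume $\lambda_1=s^2$ and $\lambda_2=1+s^2$.

*The system.* Let block $i$ consist of operations $n_{i-1}+1,\dots,n_i$, where $0=n_0<\dots<n_I=n$. Lemma 3.1 supplies matrices $A_i,B_i,Q_i$. Place them on the velocity coordinates $n_{i-1}+1,\dots,n_i$ and the pressure coordinates $n_{i-1},\dots,n_i$. Adjacent blocks share one pressure coordinate. With $\mathbf e_j$ the coordinate vectors, set
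$$A'=\bigoplus_iA_i,\qquad B'=\sum_iB_i,\qquad Q=\sum_iQ_i+s^{-1}\mathbf e_n\mathbf e_n^T.$$
Each truncation in (18) cuts through at most one summand. Hence $A'\in\mathcal K(\delta_1,\dots,\delta_{n-1})$ and $Q\in\mathcal K(\varepsilon_1,\dots,\varepsilon_n)$.

Factor $Q=EE^T$ with $E$ bidiagonal, and take
$$A=\operatorname{diag}(A',I),\qquad B=(B',\ sE),\qquad C=0,\qquad f=0,\qquad g=-\mathbf e_0.$$
Then
$$S=\sum_iS_i+s\,\mathbf e_n\mathbf e_n^T,\qquad S_i=B_iA_i^{-1}B_i^T+s^2Q_i,$$
and (2) holds. The solution satisfies $Sp=\mathbf e_0$ and $\|(u,p)\|^2=2\|p\|_S^2$.

*The last coordinate of the solution.* Since $Sp=\mathbf e_0$, there are numbers $J_i$ with
$$S_ip=J_{i-1}\mathbf e_{n_{i-1}}-J_i\mathbf e_{n_i},\qquad J_0=1,\qquad J_I=sp_n.$$
Write $y_i=p_{n_i}$ and $\mathcal E_i=p^TS_ip=y_{i-1}J_{i-1}-y_iJ_i$. Define
$$\nu_i=sy_i+J_i,\qquad V_i=s^2y_i^2+J_i^2=\nu_i^2-2sy_iJ_i\ge\nu_i^2/2.$$
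Because $B_i^T\mathbf1=0$, we have $\Delta:=\nu_{i-1}-\nu_i=s\mathbf1^TB_i^Tp+s^2\mathbf1^TQ_ip$. The Cauchy–Schwarz inequality and Lemma 3.1 give $\Delta^2\le s^2\mu_i\mathcal E_i$. Therefore
$$V_{i-1}-V_i=2\nu_{i-1}\Delta-\Delta^2-2s\mathcal E_i\le2\nu_{i-1}\Delta-\Big(1+\frac2{s\mu_i}\Big)\Delta^2\le\frac{s\mu_i\,\nu_{i-1}^2}{2+s\mu_i}\le\frac{2s\mu_i\,V_{i-1}}{2+s\mu_i}.$$
Also $V_I=2s^2p_n^2$ and $V_0\ge2sp_0=2s\|p\|_S^2$. Hence

$$sp_n^2\ge\|p\|_S^2\prod_i\frac{2-s\mu_i}{2+s\mu_i}.\tag{23}$$

*Hiding this coordinate.* Embed the space of $A'$ in $\mathbb R^{2n+2}$ by orthonormal vectors $\phi_1,\dots,\phi_n$. Embed the pressure space in another copy of $\mathbb R^{2n+2}$ by orthonormal vectors $\pi_0,\dots,\pi_n$, and use the same embedding for the second velocity component. On the orthogonal complements, let $A',Q,E$ be identities and let $B'$ be zero. This preserves (2) and the solution.

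Fix $\phi_1$ and $\pi_0$ at the start. After the method submits its $j$th vector, choose $\phi_{j+1}$ (if $j<n$) and $\pi_j$. Take each orthogonal to its predecessors and to all components submitted so far in its space. The dimension permits this. The $j$th submitted vector then involves only $\phi_1,\dots,\phi_j$, $\pi_0,\dots,\pi_{j-1}$, and the final orthogonal complements.

By the band structure, any product with this vector is determined by the basis vectors already chosen. To answer a call, use the projection from (19) on the span of the $\phi$'s for $A$, or of the $\pi$'s for $Q$. Solve exactly on the remaining components, where the matrix is the identity. This answer meets the tolerance and is also already determined.

All answers are therefore consistent with the final system. The output $\tilde p$ is orthogonal to $\pi_n$, so $\|p-\tilde p\|_S^2\ge sp_n^2$. Together with (23), this gives (22). □

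## 4. The area of a block.

We now bound (21) in terms of the tolerances. Consider the quadratic form

$$\Gamma(\xi)=|\xi_1|^2+\sum_{j=1}^{m-1}\frac{|\xi_{j+1}-\delta_j\xi_j|^2}{1-\delta_j^2}.\tag{24}$$

Let $\Gamma_j$ be the sum of its first $j$ terms. Induction and the Cauchy–Schwarz inequality give $\xi_j^2\le\Gamma_j$. For $j<m$ it follows that
$$\Gamma(\xi^{(j)})=\Gamma_j+\frac{\delta_j^2\xi_j^2}{1-\delta_j^2}\le\frac{\Gamma(\xi)}{1-\delta_j^2}.$$
Thus $\Gamma$ belongs to $\mathcal K_A$, as does each of its diagonal rescalings. By (20), admissible vectors satisfy

$$\Gamma(l_1U_1,\dots,l_mU_m)\le\Gamma(l_1,\dots,l_m)\qquad\text{for all real }l_j.\tag{25}$$

The same holds with the $\varepsilon_j$ for $P_0,\dots,P_m$ and for any initial part of that sequence. Inequality (25) says that $U$ is a contractive multiplier of a discrete Sobolev space; compare Agler [1].

The open unit ball carries the hyperbolic distance $d$ of the Klein model,
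$$\cosh d(U,U')=\frac{1-\langle U,U'\rangle}{\sqrt{(1-|U|^2)(1-|U'|^2)}}.$$

LEMMA 4.1. *If (25) holds and every $|U_j|<1$, then*
$$\sum_{j<m}d(U_j,U_{j+1})\le1+\sum_{j<m}\log(1/\delta_j).$$

*Proof.* Take $l_j=(1-|U_j|^2)^{-1/2}$. With $t_j=\log(1/\delta_j)$ and $d_j=d(U_j,U_{j+1})$, inequality (25) becomes
$$0\le1+\sum_{j<m}\frac{1+\delta_j^2-2\delta_j\cosh d_j}{1-\delta_j^2}=1+\sum_{j<m}\frac{\cosh t_j-\cosh d_j}{\sinh t_j}.$$
By convexity of $\cosh$, the $j$th summand is at most $t_j-d_j$. □

So work bounds hyperbolic length, and it remains to bound area by length. Put $\Lambda_A=c_A/\gamma$ and $\Lambda_Q=c_Q/\gamma$. Substituting $\delta=e^{-2x}$ and $\varepsilon=e^{-2y}$ in (6) gives
$$\gamma=\min_{x,y>0}(c_Ax+c_Qy)\coth x\coth y\ge c_A+c_Q.$$
The minimum exists because the function tends to infinity at the boundary of the quadrant and at infinity. Thus

$$\tanh x\tanh y\le\Lambda_Ax+\Lambda_Qy\quad(x,y\ge0),\qquad\Lambda_A+\Lambda_Q\le1.\tag{26}$$

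The next proof is a continuous version of the classical criterion for orienting a graph with bounded degrees [11].

LEMMA 4.2. *There are nonnegative functions $\psi,\varphi$ on $[0,\infty)^2$ with $\psi(x,y)+\varphi(x,y)=\tanh x\tanh y$, such that $\psi$ is $\Lambda_A$-Lipschitz in $x$ and $\varphi$ is $\Lambda_Q$-Lipschitz in $y$.*

*Proof.* Let $\mu(x,y)=\operatorname{sech}^2x\operatorname{sech}^2y$. It suffices to find a measurable $\vartheta(x,y)\in[0,1]$ with

$$\int_0^\infty\vartheta\mu\,dy\le\Lambda_A,\qquad\int_0^\infty(1-\vartheta)\mu\,dx\le\Lambda_Q\tag{27}$$

almost everywhere. We can then define $\psi$ and $\varphi$ by integrating $\vartheta\mu$ and $(1-\vartheta)\mu$ over $[0,x]\times[0,y]$.

As $\vartheta$ varies, the pairs of left sides in (27) form a convex, weak-star compact subset of $L^\infty\times L^\infty$. If none satisfies (27), strict separation gives nonnegative $f_1,f_2\in L^1$ with
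$$\iint\mu\,\min\{f_1(x),f_2(y)\}\,dx\,dy>\Lambda_A\int f_1+\Lambda_Q\int f_2.$$
Let $m_i(t)$ be the measure of $\{f_i>t\}$. Since $\operatorname{sech}^2$ is decreasing, the left side is at most $\int_0^\infty\tanh m_1(t)\tanh m_2(t)\,dt$. By (26), this is at most the right side, a contradiction. □

THEOREM 4.3. *Every block of $m$ operations satisfies*
$$\mathcal A\le5+\frac1\gamma\sum_{j<m}\Big(c_A\log\frac1{\delta_j}+c_Q\log\frac1{\varepsilon_j}\Big).$$

*Proof.* Shrinking all vectors by a common factor preserves admissibility. So we may work in the open ball. Write $U=(\tanh x)\hat U$ and $P=(\tanh y)\hat P$, with $x,y\ge0$ and unit vectors $\hat U,\hat P$. Then $\langle U,P\rangle=\Phi_A(U,P)+\Phi_Q(U,P)$, where
$$\Phi_A=\psi(x,y)\langle\hat U,\hat P\rangle,\qquad\Phi_Q=\varphi(x,y)\langle\hat U,\hat P\rangle.$$
Both functions have modulus at most one and vanish when $U=0$ or $P=0$.

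Let $U'=(\tanh x')\hat U'$ and $t=(1+\langle\hat U,\hat U'\rangle)/2\in[0,1]$. Then
$$\cosh d(U,U')=t\cosh(x-x')+(1-t)\cosh(x+x').$$
The function $r\mapsto\cosh\sqrt r$ is convex and increasing, so
$$d(U,U')^2\ge t(x-x')^2+(1-t)(x+x')^2.$$
Put $\psi=\psi(x,y)$ and $\psi'=\psi(x',y)$. By Lemma 4.2 and $\psi(0,y)=0$,
$$|\psi\hat U-\psi'\hat U'|^2=t(\psi-\psi')^2+(1-t)(\psi+\psi')^2\le\Lambda_A^2\,d(U,U')^2.$$
Thus $\Phi_A$ is $\Lambda_A$-Lipschitz in $U$ with respect to $d$. Likewise, $\Phi_Q$ is $\Lambda_Q$-Lipschitz in $P$.

The sum in (21) equals
$$\begin{aligned}
&\sum_{j=1}^m\big[\Phi_Q(U_j,P_{j-1})-\Phi_Q(U_j,P_j)\big]+\sum_{j=1}^{m-1}\big[\Phi_A(U_{j+1},P_j)-\Phi_A(U_j,P_j)\big]\\
&\qquad+\Phi_A(U_1,P_0)-\Phi_A(U_m,P_m).
\end{aligned}$$
The term $j=m$ and the final two terms contribute at most $4$. The rest is at most
$$\Lambda_A\sum_{j<m}d(U_j,U_{j+1})+\Lambda_Q\sum_{j<m}d(P_{j-1},P_j).$$
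Apply Lemma 4.1 to both sequences and use $\Lambda_A+\Lambda_Q\le1$. □

For constant tolerances, a second estimate is available.

LEMMA 4.4. *Suppose the calls in a block form $k$ steps, each consisting of $\Psi_A$ with tolerance $\delta$ followed by $\Psi_Q$ with tolerance $\varepsilon$. Then $\mathcal A\le2k/F+5$ for sufficiently small $\tau$.*

*Proof.* Let $\tau\to0$, and consider any limit of admissible sequences. By compactness, it suffices to bound the sum in (21) by $2k/F+4$ for such a limit.

Use (25) with all $l_j=1$. Its right side tends to $1+k/R(\delta)$. Hence the limiting $U$ is constant across idle links, and the same is true of $P$. Call their successive values $U^0,\dots,U^k$ and $P^0,\dots,P^k$. Put
$$X=\sum_{i=0}^k|U^i|^2,\qquad X'=\frac14\sum_{i=1}^k|U^i-U^{i-1}|^2\le X,$$
and define $Y,Y'$ from $P$ in the same way. We may assume $XY>0$.

In (25), discard the idle terms on the left and use
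$$|U'-\delta U|^2=\delta|U'-U|^2+(1-\delta)(|U'|^2-\delta|U|^2).$$
This gives $X+\sigma(\delta)^2X'\le k+R(\delta)\le k+F$, where the last step follows from (17). Similarly, $Y+\sigma(\varepsilon)^2Y'\le k+F$.

The sum in (21) is now $\sum_{i=1}^k\langle U^i,P^{i-1}-P^i\rangle$. It is at most $2\sqrt{XY'}$. After summation by parts, it is also at most $2+2\sqrt{X'Y}$. With $\theta=\min\{X'/X,Y'/Y\}\le1$, it is therefore at most
$$2+2\sqrt{XY\theta}\le2+2(k+F)\Big(\frac\theta{(1+\theta\sigma(\delta)^2)(1+\theta\sigma(\varepsilon)^2)}\Big)^{1/2}\le4+\frac{2k}F,$$
again by (17). □

## 5. Optimal cost and optimal tolerances.

For methods as defined in §1, let $W(\kappa,\eta)$ be the infimum of the work (5) needed for accuracy $\eta$. Let $k(\kappa,\eta)$ be the least number of steps needed when the calls alternate with fixed tolerances $\delta,\varepsilon$.

THEOREM 5.1. *There is an absolute constant $c$ such that, for $\kappa>1$ and $0<\eta<1/2$,*
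$$W(\kappa,\eta)\ge(1-c\kappa^{-1/3})\,\gamma\sqrt\kappa\,\log\frac1{2\eta},\qquad k(\kappa,\eta)\ge(1-c\kappa^{-1/3})\,\frac F2\sqrt\kappa\,\log\frac1{2\eta}.$$
*Conversely, as $\kappa\to\infty$ with $c_A,c_Q,\delta,\varepsilon$ fixed,*
$$\limsup_{\eta\to0}\frac{W(\kappa,\eta)}{\log(1/\eta)}\le\gamma\sqrt\kappa+O(1),\qquad\limsup_{\eta\to0}\frac{k(\kappa,\eta)}{\log(1/\eta)}\le\frac F2\sqrt\kappa+O(1).$$
*The lower bounds hold even if only systems with $C=0$ are considered. The upper bounds are attained by (8) and by (12)–(13), respectively, for all $C\ge0$.*

*Proof.* The upper bounds follow from Theorem 2.3 and Corollary 2.4. For $W$, use $\theta=1$ and the tolerances minimizing (6).

For the lower bounds, we may assume that $s=(\kappa-1)^{-1/2}$ is small, since enlarging $c$ covers the other cases. Put $M=s^{-2/3}$.

First take a method with accuracy $\eta$ and work $\gamma w$. Choose $\tau$ so that the idle tolerances would add at most $\gamma$ to (5). End each block as soon as its work, including the idle tolerances, reaches $\gamma M$. The last block may be incomplete. Theorem 4.3 omits the last operation of each block, so the $I$ blocks satisfy

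$$\mathcal A_i\le w_i+5,\qquad w_i\le M+2,\qquad\sum_iw_i\le w+1,\qquad I\le\frac{w+1}M+1\tag{28}$$

for suitable $w_i\ge0$.

For a method with $k$ alternating steps, put $w=2k/F$ and use blocks of $\lceil MF/2\rceil$ steps. Lemma 4.4 again gives (28).

In either case, apply Theorem 3.2 with $\mu_i=2w_i+11$. Here $s\mu_i=O(s^{1/3})$, and $\log\frac{2+t}{2-t}=t(1+O(t^2))$. Hence
$$\log\frac1{2\eta^2}\le(1+O(s^{2/3}))\,s\sum_i\mu_i\le(1+O(s^{2/3}))\,2sw+O(s),$$
with absolute constants. For small $s$, the last term is at most $\log2$. Therefore $\log(1/(2\eta))\le(1+O(s^{2/3}))sw$, which proves both lower bounds. □

COROLLARY 5.2. *The tolerances minimizing (6) are $\delta=e^{-x}$ and $\varepsilon=e^{-y}$, where $(x,y)$ is the unique positive solution of*

$$\frac x{\sinh x}+\frac y{\sinh y}=1,\qquad c_A\sinh x=c_Q\sinh y.\tag{29}$$

*They do not depend on $\kappa$. If $c_A=c_Q$, then $\sinh x=2x$ and $\delta=\varepsilon=0.113\ldots$.*

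*Proof.* Logarithmic differentiation of $(c_Ax+c_Qy)\coth(x/2)\coth(y/2)$ gives $c_A\sinh x=c_Ax+c_Qy=c_Q\sinh y$, which is (29). The first equation of (29) defines a decreasing curve and the second an increasing one, so the solution is unique. □

TABLE 1. *Optimal tolerances and work constant, rounded.*

| $c_Q/c_A$ | $\delta$ | $\varepsilon$ | $\gamma/c_A$ |
|---|---|---|---|
| 1 | 0.11 | 0.11 | 3.43 |
| 0.1 | 0.29 | 0.031 | 1.53 |
| 0.01 | 0.52 | 0.0070 | 1.13 |

*Remark 5.1.* As $c_Q/c_A\to0$, (29) gives $\delta\to1$. With a nearly free preconditioner, very loose solves with $A$ are best. The experiments of [6], which use diagonal and tridiagonal $Q$ with a different algorithm and stopping test, show the same tendency. When both solves have a cost, the optimum lies strictly inside $(0,1)^2$. For equal costs, it is about one digit per solve.

*Remark 5.2.* The lower bounds are worst-case statements that place no limit on the Euclidean condition numbers of $A$ and $Q$. They do not cover randomized methods, or tolerances chosen from the computed iterates as in [5], [6]. We have not determined whether such rules can lower the constant $\gamma$. The analysis assumes exact arithmetic, and no numerical experiments are reported.
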